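\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Markov Equilibria of Finite Risk Sensitive Games]
{Markov Equilibria of Finite Risk Sensitive Discounted Games in Continuous Time: Existence, Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We consider Nash equilibria in Markov strategies for games on continuous time Markov chains with finitely many states and actions, real running costs, and the risk sensitive discounted criterion. For any $N\ge2$ players, common discount rate and positive risk parameters, we prove that the possible sets of equilibrium costs are exactly the nonempty bounded analytic (Suslin) subsets of $\R^N$. In particular, finite games have equilibria without the additive structure assumed in earlier work. With that structure the set is always compact and connected. We also convert every sentence of first order arithmetic into a two player game with rational data and a unique equilibrium cost vector, whose sign gives the truth value of the sentence. Hence no computable scheme converges to the equilibrium cost in all the rational games where that cost is unique.
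\end{abstract}

\maketitle

\section{Introduction}

This paper concerns nonzero-sum games on a continuous time Markov chain in which each player minimizes the expected exponential of a discounted running cost. Ghosh, Kumar and Pal \cite{GKP} obtained a Nash equilibrium in Markov strategies, for denumerably many states and compact action sets, when the rates and costs are additive in the actions of the players (the ARAT condition). They asked whether additivity is needed. It is not needed in discrete time (Basu and Ghosh \cite{BG}), for the ergodic criterion under stability assumptions (\cite{GKP}, Ghosh et al.\ \cite{GGPP}), or for finite risk neutral discounted games (Neyman \cite{Ne}). In the present problem the effective risk parameter decays with time. The coupled Hamilton-Jacobi-Bellman (HJB) equations therefore form a differential inclusion, whose right side need not be convex. Levy met the same obstacle in risk neutral games of fixed duration. He obtained equilibria with public correlation \cite{L1}, and an example with irregular time dependence and no Markov equilibrium \cite{L2}.

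We answer the question of \cite{GKP} for games with finitely many states and actions, and we determine what their equilibrium costs can be. All equilibria are in Markov strategies, the discount rate is common, and the risk parameters are positive.
\begin{itemize}
\item[(i)] Every finite game has a Nash equilibrium. It can be chosen to converge, as time tends to infinity, to a stationary equilibrium of the risk neutral game (Theorem \ref{exist}).
\item[(ii)] For $N\ge2$ players and real running costs, the sets of equilibrium costs from a given state of a finite game are exactly the nonempty bounded analytic subsets of $\R^N$ (Theorem \ref{main}). For additive games they are compact and connected (Lemma \ref{arat}).
\item[(iii)] Finding the equilibrium cost of a finite two player game with rational data, even approximately and even when it is unique, is at least as hard as deciding first order arithmetic (Theorem \ref{truth}).
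\end{itemize}

For comparison, the equilibrium payoff sets of finite one-shot games are the finite unions of rectangles for two players (Lehrer, Solan and Viossat \cite{LSV}), and the nonempty compact semialgebraic sets for more players (Vigeral \cite{Vi}). Ummels and Wojtczak \cite{UW} showed that the existence of an equilibrium with prescribed payoffs is undecidable in certain discrete time stochastic games. In (iii) no payoff is prescribed and there is nothing to select.

Result (i) comes from a fixed point theorem for nonoscillating germs, which we deduce from the work of Aschenbrenner, van den Dries and van der Hoeven on Hardy fields \cite{ADH}, \cite{ADH2}. Results (ii) and (iii) rest on an exact test for zero. Two value functions are made to rotate about the origin. At any positive radius, however small, both players use pure actions. At the origin they must randomize, and one of them pays a fixed price for the resulting miscoordination. We combine this test with three known devices: simulation of machines by piecewise affine maps (Koiran, Cosnard and Garzon \cite{KCG}), alternate updating of two registers (Branicky \cite{Br}), and nested loops that finish in finite time (Asarin and Maler \cite{AM}).

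Section 2 describes the game and gives necessary conditions on its set of equilibrium costs. Existence is proved in Section 3. In Section 4 we build games whose HJB equations evaluate formulas, and in Section 5 we derive (ii) and (iii). Section 6 contains closing remarks.

\section{Problem Description and Preliminaries}

There are $N$ players. We make the following assumption.

\noindent{\bf (A1)} The state space $S$ and the action sets $U_1,\dots,U_N$ are finite. For each $u\in\prod_kU_k$ the rates satisfy $\pi_{ij}(u)\ge0$ for $i\ne j$ and $\sum_j\pi_{ij}(u)=0$, and the running costs $r_k(i,u)$ are real numbers.

Let $V_k=\mathcal P(U_k)$ and $V=\prod_kV_k$, and extend $\pi_{ij}$ and $r_k$ multilinearly to $V$. A Markov strategy of player $k$ is a measurable map $v_k:[0,\infty)\times S\to V_k$. A profile $v=(v_1,\dots,v_N)$ determines a Markov chain $Y(\cdot)$. Fix $\alpha>0$ and $\theta_1,\dots,\theta_N>0$, and set
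\[
\psi^v_k(t,i)=E^v_{t,i}\Big[e^{\theta_k\int_t^\infty e^{-\alpha s}r_k(Y(s),v(s,Y(s)))\,ds}\Big],\qquad
\mathcal J^v_k(i)=\frac1{\theta_k}\ln\psi^v_k(0,i).
\]
We write $\vartheta=e^{-\alpha t}$ throughout. With $C_0=\max_k\theta_k\|r_k\|_\infty/\alpha$ we have
\begin{equation}\label{box}
e^{-C_0\vartheta}\le\psi^v_k(t,i)\le e^{C_0\vartheta}.
\end{equation}

\begin{definition}
A profile $v$ is a Nash equilibrium if $\mathcal J_k^v(i)\le\mathcal J_k^{(v_k',v_{-k})}(i)$ for all $k$, all $i\in S$ and all Markov strategies $v_k'$. The set of equilibrium costs from $i_0$ is
\[
\mathcal E(i_0)=\{(\mathcal J^v_1(i_0),\dots,\mathcal J^v_N(i_0)):v\text{ is a Nash equilibrium}\}.
\]
\end{definition}

This is the equilibrium notion of \cite{GKP}. Costs are nonnegative there; adding constants to the $r_k$ only translates $\mathcal E(i_0)$.

As a tool we use \emph{games with periods}, whose data are constant on each of finitely many time intervals. The word game alone refers to time independent data. We may let action sets depend on the state and the period, since duplicating actions does not change $\mathcal E(i_0)$. For $v\in V$ and $\phi\in\R^S$ put
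\[
H_k(t,i,v,\phi)=\sum_j\pi_{ij}(v)\phi(j)+\theta_k\vartheta\,r_k(i,v)\phi(i).
\]

\begin{lemma}\label{hjb}
Assume (A1), and allow periods. Then $\psi_k^v$ is the unique locally Lipschitz solution of
\begin{equation}\label{ode}
-\frac{d\psi_k}{dt}(t,i)=H_k(t,i,v(t,i),\psi_k(t,\cdot)),\qquad\lim_{t\to\infty}\psi_k(t,i)=1 .
\end{equation}
The profile $v$ is a Nash equilibrium if and only if, for all $k,i$ and almost all $t$,
\begin{equation}\label{min}
v_k(t,i)\ \text{ minimizes }\ H_k\big(t,i,(\,\cdot\,,v_{-k}(t,i)),\psi^v_k(t,\cdot)\big)\ \text{ over }V_k .
\end{equation}
In that case $v_k$ is a best response from every $(t,i)$.
\end{lemma}

\begin{proof}
The first assertion is the Feynman-Kac formula. For a second profile $v'$, let $\Delta_k(s,j)$ be the change in $H_k(s,j,v(s,j),\psi_k^v(s,\cdot))$ when $v(s,j)$ is replaced by $v'(s,j)$. Dynkin's formula gives
\begin{equation}\label{dyn}
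\psi_k^{v'}(t,i)-\psi_k^v(t,i)=E^{v'}_{t,i}\int_t^\infty e^{\theta_k\int_t^se^{-\alpha a}r_k\,da}\,\Delta_k(s,Y(s))\,ds .
\end{equation}
So \eqref{min} implies optimality from every $(t,i)$. Suppose \eqref{min} fails at $i$ on a set of times of positive measure. Let player $k$ switch to a minimizer there. A chain started at $i$ is at $i$ at any given time with positive probability, so \eqref{dyn} is negative for $t=0$.
\end{proof}

Recall that a set is analytic if it is a continuous image of a Polish space.

\begin{lemma}\label{necessary}
Assume (A1). Then $\mathcal E(i_0)$ is bounded and analytic.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{box}. Profiles form a Polish space in the norm of $L^1(e^{-\alpha t}dt)$. Since the rates sum to zero, \eqref{box} gives $|\Delta_k(s,j)|\le Ce^{-\alpha s}|v'(s,j)-v(s,j)|$. By \eqref{dyn}, the map $v\mapsto\psi^v$ is continuous into the supremum norm. Passing to almost everywhere convergent subsequences in \eqref{min}, we see that the equilibria form a closed set.
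\end{proof}

The additive structure of \cite{GKP} is used only in the next lemma.

\noindent{\bf (A2)} Each $\pi_{ij}(u)$ and each $r_k(i,u)$ is a sum of terms that depend on the action of a single player.

\begin{lemma}\label{arat}
Assume (A1) and (A2). Then $\mathcal E(i_0)$ is compact and connected.
\end{lemma}

\begin{proof}
The set of minimizers in \eqref{min} does not depend on $v_{-k}$, and $H_k$ is affine in $v$. So \eqref{ode}--\eqref{min} define an upper semicontinuous differential inclusion with compact convex values and linear growth. By measurable selection every solution comes from a profile. Hence the boxes \eqref{box} are preserved backward in time. Let $K_n$ be the set reached at time $0$ from the box at time $n$. These sets decrease, and they are compact and connected by Kneser's theorem for inclusions \cite[Chapter 2]{AC}. The same then holds for $\bigcap_nK_n$. By a diagonal argument and Lemma \ref{hjb}, this intersection is the set of equilibrium values $\psi^v(0,\cdot)$.
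\end{proof}

\section{Existence of Nash Equilibrium without Additive Structure}

\subsection{A Fixed Point Theorem in Hardy Fields}
A Hardy field is a field of germs at $+\infty$ of real functions of $x$ that is closed under differentiation. Its elements are eventually of constant sign and eventually monotone.

A pre-$H$-field is an ordered differential field with a convex subring $\mathcal O$ having the following property. If $g\notin\mathcal O$ and $h\in\mathcal O$, then $g'/g>0$ and $h'/(g'/g)$ lies in the maximal ideal of $\mathcal O$. We use the following known result.

\begin{theorem}[\cite{ADH}, \cite{ADH2}]\label{transfer}
Let $\mathbb L$ be a pre-$H$-field containing the differential field $\R(x)$, with $\R\subset\mathcal O<x$. A finite system of differential polynomial inequalities over $\R(x)$ that has a solution in $\mathbb L$ has a solution in some Hardy field containing $\R(x)$.
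\end{theorem}

This combines three facts. Every pre-$H$-field extends to an $H$-closed field, that is, an $\omega$-free newtonian Liouville closed $H$-field \cite[Sections 10.5 and 14.5]{ADH}. Maximal Hardy fields are $H$-closed \cite{ADH2}; see also the earlier construction in \cite{vdH}. Finally, any two $H$-closed extensions of $\R(x)$ are elementarily equivalent over $\R(x)$. This is quantifier elimination \cite[Theorem 16.0.1]{ADH}, since $\R(x)$ is grounded and so has only one $\Lambda\Omega$-cut \cite[Section 16.3]{ADH}.

Let $K\subset\R^d$ be a nonempty compact convex polytope. Let $G(x,y_0,y_1)\in\R^d$ be polynomial in $y_0,y_1\in\R^d$, with coefficients in $\R(x)$. We want to solve
\begin{equation}\label{vi}
y_0\in K,\qquad\langle G(x,y_0,y_1),q-y_0\rangle\le0\quad\text{for every vertex $q$ of }K
\end{equation}
with $y_1=y_0'$. Let $\mathcal R=\R[x,y_0,y_1,\dots]$, where each $y_n$ is a $d$-tuple of indeterminates. Give $\mathcal R$ and its fraction field the derivation $\partial=\partial_x+\sum_ny_{n+1}\cdot\nabla_{y_n}$.

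\begin{lemma}\label{finite}
For each finite $\mathcal F\subset\mathcal R$ there is $M\ge3$ with the following property. For every large real $x$ there are $y_0,y_1,\ldots\in\R^d$ satisfying \eqref{vi} such that, at the point $(x,y_0,y_1,\dots)$:
\begin{itemize}
\item[(a)] $(\partial P)^2\le|P|(1+P^2)$ for all $P\in\mathcal F$;
\item[(b)] if $g,h$ are quotients of elements of $\mathcal F$ whose denominators do not vanish at the point, and $|g|>M$, then
\[
\frac{|\partial h|}{1+h^2}\le\frac{\partial g}{g\ln|g|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\mathcal F$ involves only $x,y_0,\dots,y_n$, with $n\ge1$. Put $Z=K\times[-1,1]^{dn}$ and $\Xi=[-1,1]^{d(n+1)}$. For $z\in Z$, let $A(M,x,z)$ be the set of $\xi\in\Xi$ for which (a) and (b) hold at $(x,z)$ with $\partial$ replaced by $\partial_x+\xi\cdot\nabla_z$. This set is convex and increases with $M$. Its graph in $(z,\xi)$ is closed, because the hypothesis of (b) is an open condition.

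We claim that, for some $M$, it is nonempty for all large $x$ and all $z$. Suppose not. The set
\[
B=\{(M,x):M\ge3,\ A(M,x,z)=\emptyset\text{ for some }z\in Z\}
\]
is definable in the real exponential field, which is o-minimal \cite{Wi}. We use the standard properties of such structures \cite{vdD}. For each $M$ we have $(M,x)\in B$ for all large $x$. So the definable function $\mu(x)=\sup\{M\le x:(M,x)\in B\}-1$ tends to infinity. By definable choice there is a definable, eventually $C^1$ curve $z(x)$ with $A(\mu(x),x,z(x))=\emptyset$.

We show that $z'(x)$ belongs to this set for large $x$. If a bounded function has a definable derivative, that derivative tends to zero. Applied to $z$, this gives $z'(x)\in\Xi$. Along the curve, each $P\in\mathcal F$ is eventually zero or eventually nonzero. In the first case (a) is trivial. In the second it follows by considering the bounded function $\int_0^{|P|}(s+s^3)^{-1/2}ds$. The hypothesis of (b) eventually fails or eventually holds. If it holds, then $\ln\ln|g|\pm\arctan h\to+\infty$. These two functions have definable derivatives, which must therefore be eventually positive. This is (b), and the contradiction proves the claim.

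Now apply Kakutani's theorem to the following correspondence on $Z\times\Xi$:
\[
(z,\xi)\mapsto\Big(\operatorname*{argmax}_K\,\langle G(x,z_0,z_1),\cdot\,\rangle\times\{(\xi_0,\dots,\xi_{n-1})\}\Big)\times A(M,x,z).
\]
A fixed point gives the required sequence $(z_0,\dots,z_n,\xi_n,0,\dots)$.
\end{proof}

\begin{theorem}\label{hardy}
Some Hardy field containing $\R(x)$ contains a $d$-tuple $y$ such that \eqref{vi} holds with $(y_0,y_1)=(y(x),y'(x))$ for all large $x$.
\end{theorem}

\begin{proof}
Write $\exp_m$ for the $m$-fold exponential. For each pair $(\mathcal F,m)$ take the data of Lemma \ref{finite} with $x>\exp_m(M)$. Choose an ultrafilter containing all tails of the directed set of these pairs. In the resulting ultrapower of $\R$ we obtain $M,x,y_0,y_1,\dots$ such that \eqref{vi} holds, (a) and (b) hold for all polynomials, and $x>\exp_m(M)$ for all $m$.

Let $\mathbb L$ be the ordered subfield generated by $\R,x,y_0,y_1,\dots$. By (a), if $P$ vanishes at our point then so does $\partial P$. Hence $\partial$ induces a derivation of $\mathbb L$, with $y_0'=y_1$. Let $\mathcal O$ be the convex subring of those $h\in\mathbb L$ with $|h|\le\exp_m(M)$ for some $m$.

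Suppose $g\notin\mathcal O$. Then (b) with $h=x$ gives $g'/g>0$. For $h\in\mathcal O$, (b) gives
\[
\frac{|h'|}{g'/g}\le\frac{1+h^2}{\ln|g|}<\frac1{\exp_m(M)}\quad\text{for all }m .
\]
So $\mathbb L$ is a pre-$H$-field, and Theorem \ref{transfer} applies to \eqref{vi}.
\end{proof}

\subsection{Solution of the Coupled HJB Equations}

\begin{theorem}\label{exist}
Assume (A1).
\begin{itemize}
\item[(i)] There is a Nash equilibrium $v$ such that $v(t,\cdot)$ converges as $t\to\infty$ to a stationary equilibrium of the risk neutral $\alpha$-discounted game.
\item[(ii)] In a game with periods, any profile on $[T,\infty)$ that satisfies \eqref{min} almost everywhere there extends to a Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
In the variable $\vartheta$, equation \eqref{ode} reads $\alpha\vartheta\,d\psi_k/d\vartheta=H_k$. We first solve it, together with \eqref{min}, on a small interval to the right of a given $\vartheta_0\in[0,1)$. The initial value $\psi^0$ is arbitrary, except that $\psi^0\equiv1$ if $\vartheta_0=0$. The data are constant on such an interval. Substituting $\vartheta=\vartheta_0+1/x$ and $\psi=\psi^0+w/x$ turns the equation into
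\[
w_k(i)-xw_k'(i)=h_{k,i}:=H_k/(\alpha\vartheta).
\]

There is a constant $C_1$ such that $\pm h_{k,i}\le C_1$ whenever $x\ge C\ge1$, $\|w\|_\infty\le C$ and $w_k(i)=\pm C$. For $\vartheta_0>0$ this holds because $\|\psi-\psi^0\|_\infty\le1$. For $\vartheta_0=0$ we have
\begin{equation}\label{zero}
\alpha h_{k,i}=\sum_j\pi_{ij}(v(i))w_k(j)+\theta_kr_k(i,v(i))\psi_k(i),
\end{equation}
and the sum is nonpositive at a maximum of $w_k$ and nonnegative at a minimum.

Fix $C>\max(C_1,1)$. Apply Theorem \ref{hardy} to $y=(w,v)$ and $K=[-C,C]^{N|S|}\times V^S$. The component of $G$ for $w_k(i)$ is $h_{k,i}-w_k(i)+xw_k'(i)$. The component for the probability of $u_k$ at $i$ is $-H_k(t,i,(u_k,v_{-k}(i)),\psi_k)$. Then \eqref{vi} gives \eqref{min}.

If the component for $w_k(i)$ were eventually positive, \eqref{vi} would force $w_k(i)\equiv C$. That component would then equal $h_{k,i}-C<0$, a contradiction. Likewise it is not eventually negative. It lies in a Hardy field, so it vanishes for large $x$. This is the desired local solution.

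For (ii), order by extension the profiles on half-lines that extend the given one and satisfy \eqref{min} almost everywhere. A chain has a countable cofinal subset, so its union is again such a profile. By Zorn's lemma there is a maximal one. If its half-line began at $T'>0$, the local solution with initial value $\psi^v(T',\cdot)$ would prolong it. Thus $T'=0$, and Lemma \ref{hjb} applies.

For (i), apply (ii) to the local solution at $\vartheta_0=0$. The bounded germs $w$ and $v$ converge, and $xw'\to0$. By \eqref{zero} and \eqref{min}, the limits of $w_k/\theta_k$ and $v$ satisfy the stationary risk neutral equilibrium equations.
\end{proof}

\section{Games that Evaluate Formulas}

Let $N\ge2$. Players other than $1$ and $2$ will have a single action.

\subsection{Removal of Time Dependence}
Put $\beta(t)=e^{\vartheta}-1$. This function decreases, and $\vartheta\le\beta\le2\vartheta$. Define $0<T_1<T_2$ by $\beta(T_l)=1/l$. Since the HJB equations run backward in time, we call $[T_2,\infty)$, $[T_1,T_2)$ and $[0,T_1)$ the \emph{input}, \emph{computing} and \emph{output} periods.

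Our games have four absorbing states $z_0,\dots,z_3$. The only nonzero costs there are $r_1(z_1)=\alpha/\theta_1$, $r_1(z_2)=2\alpha/\theta_1$ and $r_2(z_3)=\alpha/\theta_2$. At these states
\[
\psi_1=(1,\,1+\beta,\,(1+\beta)^2,\,1),\qquad\psi_2=(1,\,1,\,1,\,1+\beta).
\]
Suppose we add the vector
\begin{equation}\label{shift}
(c'-c-c'',\ c-2c',\ c',\ c'')
\end{equation}
to the rates from some state to $z_0,\dots,z_3$. The total rate is unchanged. We add $c\beta+c'\beta^2$ to $H_1$ and $c''\beta$ to $H_2$.

\begin{lemma}\label{clock}
Consider a finite game with these three periods and four absorbing states. Suppose every other state always jumps to each $z_l$ at rate at least $1/8$. Then some finite game with time independent data has the same states and the same sets $\mathcal E(i)$.
\end{lemma}

\begin{proof}
At each nonabsorbing state let players $1$ and $2$ also choose $b\in\{0,1\}^2$ and $b'\in\{0,1\}^2$ respectively. Use the data of the output, computing or input period according as $b_1'+b_2'$ is $0$, $1$ or $2$. By \eqref{shift}, add
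\[
\frac1{48}\sum_{l=1}^2(b_l-b_l')(\beta^2-\beta/l)
\]
to $H_1$. The rates remain nonnegative. Add $L\sum_l|b_l-b_l'|$ to the running cost of player $2$.

For $t\ne T_l$, the choice $b_l=\mathbf 1_{t>T_l}$ is strictly dominant in $H_1$. So in an equilibrium player $2$ is able to avoid the extra cost. Consequently $\psi_2$ obeys \eqref{box} with the constant $C_0$ of the original game. Correcting a wrong bit $b_l'$ then saves at least $\theta_2L\vartheta e^{-C_0}$ in $H_2$. It changes the remaining terms by at most $C\vartheta$, with $C$ independent of $L$. For large $L$ we get $b'=b$ almost everywhere, and \eqref{ode}--\eqref{min} reduce to those of the original game.

Conversely, the same estimates show that an equilibrium of the original game, supplemented by the correct bits, satisfies \eqref{min}.
\end{proof}

\subsection{Links, Charges and Relays}
Let $o$ be a state without costs or choices that jumps only to the $z_l$, at rate $1/4$ each. A \emph{core state} $i$ has no running costs and two kinds of jumps.
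\begin{itemize}
\item It jumps to core states $j$ at rates $q_{ij}\ge0$, called \emph{links}, and to $o$ at rate $1-\sum_jq_{ij}\ge0$. A link from $i$ to itself is a fictitious jump.
\item It jumps to each $z_l$ at rate $1/4$, modified by \eqref{shift} so as to add $\delta c_k\beta$ to $H_k$ for $k=1,2$. We call $c_k$ the \emph{charge} to player $k$.
\end{itemize}
Links and charges may depend on the period and the actions. A state without choices, links or charges is \emph{idle}, and states are idle unless we say otherwise. Once all charges are fixed, we take $\delta>0$ so small that Lemma \ref{clock} applies.

For $k=1,2$ put $w_k(t,i)=(\psi_k(t,i)-\psi_k(t,o))/\delta$. Subtracting the equations \eqref{ode} for $i$ and $o$ gives
\begin{equation}\label{lin}
2w_k(t,i)-\frac{dw_k}{dt}(t,i)=\sum_jq_{ij}w_k(t,j)+c_k\beta .
\end{equation}
Condition \eqref{min} says that player $k$ minimizes the right side. If all charges are bounded by $C$, integrating \eqref{lin} from $t$ to $\infty$ shows that $W(t)=\sup_{s\ge t}\|w(s)\|_\infty$ satisfies $W\le(W+C\beta)/2$. Hence, whatever the links,
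\begin{equation}\label{wbound}
|w_k(t,i)|\le C\beta(t).
\end{equation}

In the computing period we use the backward time $\tau=\int_t^{T_2}e^{-2s}\beta(s)ds$, and a dot means $d/d\tau$. Certain core states, called \emph{relays}, and a reference core state $o'$ then receive the same \emph{base links}. These go to every core state, with equal rates summing to $1/2$. The state $o'$ has no charges or choices.

The \emph{variables of player $k$} are the functions $e^{-2t}(w_k(t,i)-w_k(t,o'))$ for relays $i$, and $e^{-2t}w_k(t,i)$ for idle states $i$. The latter are constant in $\tau$. Base links cancel in the former, and a charge $c_k$ contributes exactly $c_k$ to the $\tau$-derivative.

A relay of player $k$ is specified by linear forms $\ell_1,\dots,\ell_n$ in $w_k(t,\cdot)$ and a \emph{speed} $\nu:\{0,1\}^n\to\R$. Up to a positive factor, any linear form in the variables of player $k$ is such a form. Let $k'=3-k$. There are two kinds of relay:
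\begin{align*}
\text{plain:}\quad&\gamma_l(b)=1,&&\nu\text{ arbitrary};\\
\text{gated:}\quad&\gamma_l(b)=b_1\cdots b_{l-1},&&\nu(b)=\gamma_n(b)(2b_n-1).
\end{align*}
Player $k$ chooses $b\in\{0,1\}^n$ and player $k'$ chooses $b'\in\{0,1\}^n$. The charges are
\[
c_k=\nu(b'),\qquad c_{k'}=\sum_l\gamma_l(b)|b_l-b_l'| .
\]
The base links are perturbed so that the right side of \eqref{lin} gains the term
\begin{equation}\label{pert}
\varepsilon\sum_l\gamma_l(b')(b_l'-b_l)\,\ell_l(w),
\end{equation}
with $w=w_k$ for player $k$ and $w=w_{k'}$ for player $k'$. By \eqref{wbound} we can choose $\varepsilon>0$ so that the links are admissible and $\varepsilon\sum_l|\ell_l(w_{k'})|\le\beta/4$.

The variable of player $k$ at the relay is its \emph{output}. The variable of player $k'$ there is its \emph{meter}. Below, $\ell_l$ means $\ell_l(w_k)$.

\begin{lemma}\label{relay}
In every equilibrium the following hold for almost all $\tau$.
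\begin{itemize}
\item[(i)] The derivative of the output of a plain relay is a convex combination of values $\nu(b)$, with $b_l=\mathbf 1_{\ell_l>0}$ whenever $\ell_l\ne0$.
\item[(ii)] At a gated relay, if $\ell_1,\dots,\ell_{l-1}>0>\ell_l$ for some $l<n$, then the output and the meter have derivative zero.
\item[(iii)] At a gated relay, suppose $\ell_1,\dots,\ell_{n-1}>0$. If $\ell_n\ne0$, the output has derivative $\sgn\ell_n$ and the meter has derivative zero. If $\ell_n=0$ and the output has derivative zero, the meter has derivative in $[3/8,5/8]$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\gamma_l(b)=\gamma_l(b')=1$ almost surely and $\ell_l\ne0$. The cost of player $k$ depends on $b_l$ only through $-\varepsilon b_l\ell_l$, so $b_l=\mathbf 1_{\ell_l>0}$. By correcting a wrong bit $b_l'$, player $k'$ saves $\beta$ and changes \eqref{pert} by at most $\beta/2$. So $b_l'=b_l$.

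For a plain relay this applies to every $l$ with $\ell_l\ne0$. Thus \eqref{pert} vanishes for player $k$, which gives (i). For a gated relay apply it to $l=1,2,\dots$ in turn. All terms after a matched zero bit vanish. This gives (ii) and the first part of (iii).

In the remaining case the output has derivative $2P(b_n'=1)-1$. If this is zero, then $P(b_n\ne b_n')=1/2$ by independence. A mismatch costs player $k'$ between $3\beta/4$ and $5\beta/4$.
\end{proof}

By (i), a variable can be given a speed that is any function of the signs of finitely many linear forms in its owner's variables. Let $f$ be a maximum of minima of such forms. The sign of $f-\zeta$, when nonzero, is given by the corresponding Boolean expression, however the bits of vanishing forms are set. So we can give a variable $\zeta$ the speed $32\sgn(f-\zeta)$. We write this rule as $\zeta\leftarrow f$. While $f$ is constant, $\zeta$ moves to $f$ at speed $32$ and then stays there.

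\subsection{Nested Loops}
Fix an odd integer $J\ge1$ and a nonempty finite union $\Delta$ of compact polytopes in $[0,1]^m$. Fix also continuous piecewise affine maps $F_0,\dots,F_{J-1}$ of $[0,1]^m$ into itself. For $y\in[0,1]^m$ define
\begin{align*}
\varphi_0(y)&\iff F_0^n(y)\notin\Delta\text{ for some }n\ge0,\\
\varphi_j(y)&\iff\varphi_{j-1}(F_j^n(y))\text{ fails for some }n\ge0\qquad(0<j<J).
\end{align*}
We call $y$ \emph{accepted} if $\varphi_{J-1}(y)$ fails.

A continuous piecewise affine function on the cube is a maximum of minima of affine functions \cite{Ov}. Homogenizing, we obtain maxima of minima of linear forms such that, for $\varrho\ge0$,
\[
\hat F_j(\varrho,\varrho y)=(\varrho,\varrho F_j(y)),\qquad\hat d(\varrho,\varrho y)=\varrho\operatorname{dist}_\infty(y,\Delta).
\]

\smallskip\noindent\emph{The variables.} For each \emph{level} $j=0,\dots,J$, each of the two players has a clock $s^j=(s^j_1,s^j_2)$ and registers $\xi^j,\eta^j\in\R^{1+m}$, with coordinates numbered from $0$. Player $1$ also has variables $f^0$ and $p^0$. For $j\ge1$, the owner of $p^{j-1}$ has variables $f^j,g^j,h^j$, and we put
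\[
X^j=(X_1^j,X_2^j)=(f^j+p^{j-1},\ g^j+h^j).
\]
Here $h^j$ is the output of a gated relay, and $p^j$ is its meter. So $p^j$ belongs to player $2$ when $j$ is odd. The coordinates of $\xi^J$ sit at states that are idle before $T_2$. All the other variables listed are outputs of plain relays.

\smallskip\noindent\emph{The input period.} Let $\tau^*$ be the length of the computing period in the time $\tau$, and let $\kappa=\int_{T_2}^\infty e^{-2s}\beta(s)ds$. Choose a rational $\rho_0$ such that $\rho=\rho_0\kappa$ satisfies
\begin{equation}\label{rho}
44\rho/32<\tau^*<45\rho/32 .
\end{equation}
A constant charge $c$ in the input period gives a variable the initial value $c\kappa$. In this way we set $s^J=(\rho,0)$ for both players, $\xi^J=\rho(1,0)$ for player $2$, and $\xi^J=\rho(1,y)$ for player $1$. All other variables start at zero.

Some coordinates of the \emph{input} $y\in[0,1]^m$ are prescribed, and the others are \emph{free}. At the state of a free coordinate, player $2$ chooses $u\in\{0,1\}$ and player $1$ is charged $\rho_0u$. Player $2$ is indifferent, and can produce any value in $[0,1]$. We may also \emph{mirror} a free coordinate, by reversing the sign of both the charge and the variable.

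\smallskip\noindent\emph{The computing period.} Level $j$ is \emph{active} if the clocks of all higher levels lie in the open third quadrant. An active clock has the speeds
\begin{equation}\label{spiral}
\dot s^j_1=-\sgn s^j_2-\tfrac13\sgn s^j_1,\qquad\dot s^j_2=\sgn s^j_1-\tfrac13\sgn s^j_2 .
\end{equation}
The quadrant of $s^j$ is the \emph{phase} of level $j$. An active level $j$ obeys the following rules, in which each player refers to his own clocks and registers.
\begin{itemize}
\item[I.] $\eta^j\leftarrow\xi^j$.
\item[II.] If $j<J$, then $\xi^j\leftarrow\hat F_j(\eta^j)/16$. If $j\ge1$, then
\[
\xi^{j-1}\leftarrow\eta^j/8,\quad s_1^{j-1}\leftarrow\eta_0^j/8,\quad f^j\leftarrow-p^{j-1},\quad g^j\leftarrow-h^j .
\]
\item[III.] If $j=0$, then $f^0\leftarrow p^0+\hat d(\eta^0)$. Otherwise level $j-1$ is active.
\item[IV.] If $j=0$, then $p^0\leftarrow f^0$. Otherwise $f^j$ has speed $-\sgn X_2^j$ and $h^j$ has speed $\sgn X_1^j$.
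\end{itemize}
An output to which no rule applies has speed zero. The gated relay of $h^j$ reads, in this order, the forms
\[
-s_1^J,\ -s_2^J,\ \dots,\ -s_1^{j+1},\ -s_2^{j+1},\ s_1^j,\ -s_2^j,\ X_1^j .
\]

Consider a clock that starts at $(\varrho,0)$ and remains active. By Lemma \ref{relay}(i) it crosses every half-axis transversally, so its motion is uniquely determined until it reaches the origin. Its first four phases last
\[
24\varrho/32,\qquad12\varrho/32,\qquad6\varrho/32,\qquad3\varrho/32 ,
\]
and bring it to $(\varrho/16,0)$. It reaches the origin, after infinitely many turns, in time $3\varrho/2$.

The \emph{working quantities} of level $j$ are $s^j,\xi^j,\eta^j$, together with $X^j$ if $j\ge1$ and $f^0-p^0$ if $j=0$.

\begin{lemma}\label{level}
Consider an equilibrium and a level $j<J$ that is active for both players on $(\tau_0,\tau_0+3\varrho/2)$. Suppose that at $\tau_0$ both players have $s^j=(\varrho,0)$ and $\xi^j\in\varrho(\{1\}\times[0,1]^m)$, with $\xi^j=\varrho(1,y)$ for player $1$. Suppose that all other working quantities of levels at most $j$ vanish at $\tau_0$.

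Then all working quantities of these levels vanish at the end of the interval. The increase of $p^j$ over the interval lies in $[0,2\varrho]$, and it is positive if and only if $\varphi_j(y)$ holds.
\end{lemma}

\begin{proof}
We use induction on $j$. Put $\varrho_n=16^{-n}\varrho$. We show that turn $n$ begins with $\xi^j=\varrho_n(1,F_j^n(y))$ for player $1$, and likewise for player $2$. We also show that at this moment the coordinates of $\eta^j$ lie in $[0,16\varrho_n]$, the lower working quantities vanish, and $\|X^j\|_1\le4\varrho_n$ (or $f^0=p^0$ if $j=0$). This is true for $n=0$. Assume it for $n$.

At speed $32$ a variable can travel $24\varrho_n$, $12\varrho_n$, $6\varrho_n$ and $3\varrho_n$ in the four phases. Outside phase III the lower levels are inactive, and their meters $p^l$ are constant by Lemma \ref{relay}(ii). So every assignment of level $j$ has a constant target and is completed within its phase. In particular $\xi^j$ and $\eta^j$ take the values claimed for turn $n+1$.

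If $j=0$, turn $n$ adds $\varrho_n\operatorname{dist}_\infty(F_0^n(y),\Delta)$ to $p^0$ and ends with $f^0=p^0$. The assertions about $p^0$ follow.

Let $j\ge1$. At the end of phase II we have $X^j=0$. Level $j-1$ then satisfies the hypotheses of the lemma with radius $\varrho_n/8$ and input $F_j^n(y)$, because phase III lasts exactly $\frac32\cdot\varrho_n/8$. By induction, phase IV begins with $X^j=(a,0)$, where $0\le a\le\varrho_n/4=4\varrho_{n+1}$. Moreover $a>0$ if and only if $\varphi_{j-1}(F_j^n(y))$ holds.

In phase IV we have $\dot X^j_1=-\sgn X^j_2$ where $X^j_2\ne0$, and $\dot X^j_2=\sgn X^j_1$ where $X^j_1\ne0$. A Lipschitz function has derivative zero almost everywhere on its zero set. So the times at which exactly one coordinate vanishes form a null set. It follows that $\|X^j\|_1$ has derivative zero almost everywhere, and thus equals $a$ throughout the phase.

If $a>0$, then $X_1^j\ne0$ almost everywhere, and $p^j$ is constant by Lemma \ref{relay}(iii). If $a=0$, then $X^j\equiv0$ and $\dot h^j=0$. The same lemma now gives $3/8\le\dot p^j\le5/8$. In the other phases $p^j$ is constant. Hence $p^j$ increases during turn $n$ exactly when $\varphi_{j-1}(F^n_j(y))$ fails. Its total increase is at most $\frac58\cdot\frac32\varrho$.

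In both cases the working quantities tend to zero along the starting times of the turns. By continuity they vanish at the end.
\end{proof}

\noindent\emph{The output period.} All the states introduced so far are now idle, so their variables stay constant. We add two core states $R^+$ and $R^-$, idle for $t\ge T_1$. At each of them, for $t<T_1$, player $2$ chooses $u\in\{-1,1\}$. Player $1$ is charged $\pm u$ at $R^\pm$.

Every linear form is a difference of two forms with nonnegative coefficients. So we can choose the links such that, for player $2$, the cost of $u=-1$ exceeds that of $u=1$ by a positive multiple of $p^J-\xi^J_0/50$. By \eqref{wbound}, we can take them so small that they contribute at most $\beta/2$ in absolute value to \eqref{lin}.

\begin{theorem}\label{machine}
In the game with periods just described, every $y\in[0,1]^m$ with the prescribed coordinates is the input of some equilibrium. In every equilibrium with accepted input,
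\[
w_1(t,R^+)>0>w_1(t,R^-)\qquad(0\le t<T_1).
\]
In every other equilibrium both inequalities are reversed.
\end{theorem}

\begin{proof}
Constant mixtures at the free coordinates satisfy \eqref{min} in the input period. Theorem \ref{exist}(ii) extends them to an equilibrium.

Now take any equilibrium. The proof of Lemma \ref{level} applies to the first turn of level $J$, except that $\xi^J$ is not updated. By \eqref{rho}, the computing period ends during phase IV of this turn, after more than $2\rho/32$ of that phase has elapsed. So $p^J\ge3\rho/128>\rho/50$ at time $T_1$ if the input is accepted, and $p^J=0$ otherwise. Player $2$ therefore chooses $u=1$ at $R^\pm$ in the first case and $u=-1$ in the second. Integrating \eqref{lin} from $w_1(T_1,R^\pm)=0$ gives the signs.
\end{proof}

\section{The Set of Equilibrium Costs}

\subsection{The Initial State}
The values at core states contain terms that we do not control. We keep them out of the final cost by letting the initial state lead to the core only after a deviation.

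Add a state $i_0$ to which no state jumps. It jumps like a core state, and is idle and free of cost for $t\ge T_1$. The proof of Theorem \ref{machine} is unaffected. Suppose we are given \emph{signals} $\sigma_l^\pm$ for $0\le l\le n$. Each has the form $w_1(t,i)+c\beta(t)$ with $i$ a core state, and $\sigma_0^\pm=w_1(t,R^\pm)$.

For $t<T_1$, players $1$ and $2$ choose bits $b=(b_0,\dots,b_n)$ and $b'=(b'_0,\dots,b'_n)$ at $i_0$. Consider each $l$ such that $b_l\ne b_l'$ and either $l=0$ or $b_0'=1$. For this $l$ we install a link of rate $1/(n+1)$ and a charge. Together they add $\delta\sigma_l^+/(n+1)$ to $H_1$ if $b_l=0$, and $\delta\sigma_l^-/(n+1)$ if $b_l=1$. The running costs at $i_0$ are prescribed functions $r_k(b')$, and player $2$ pays in addition
\[
L'\Big(|b_0-b_0'|+b_0\sum_{l=1}^n|b_l-b_l'|\Big).
\]

\begin{lemma}\label{output}
For large $L'$, every equilibrium has the following properties at $i_0$ for almost all $t<T_1$. If the input is not accepted, then $b_0=b_0'=0$. If it is accepted, then $b_0=b_0'=1$, and $b_l=b_l'=\mathbf 1_{\sigma_l^+>0}$ whenever $\sigma_l^+=-\sigma_l^-\ne0$.
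\end{lemma}

\begin{proof}
The function $H_1$ is additive in the bits of $b$. By Theorem \ref{machine}, the stated value of $b_0$ is strictly better than the other against either value of $b_0'$.

Correcting a wrong bit $b_0'$ saves $\theta_2L'\vartheta\psi_2(t,i_0)$ in $H_2$. By \eqref{wbound}, it changes the other terms by at most $C\vartheta(1+\psi_2(t,i_0))$. Both $C$ and a positive lower bound for $\psi_2$ can be chosen independently of $L'$. So $b_0'=b_0$ for large $L'$. When $b_0=b_0'=1$, the same two steps apply to the other bits.
\end{proof}

Suppose that, almost everywhere, either $b=b'$ or $b_0=b_0'=0$. Then no link, charge or extra cost occurs at $i_0$. If $r_k(s)$ is the running cost there at time $s$, we get
\begin{equation}\label{cost}
e^{\theta_k\mathcal J_k(i_0)}=\int_0^\infty e^{-2t}m_k(t)\exp\Big(\theta_k\int_0^{t\wedge T_1}e^{-\alpha s}r_k(s)\,ds\Big)dt .
\end{equation}
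Here $m_k(t)=\psi_k(t,o)+\frac14\sum_l\psi_k(t,z_l)$ is positive and bounded, and does not depend on the core. As a constant running cost $r_k$ ranges over $\R$, the cost $\mathcal J_k(i_0)$ increases continuously from $-\infty$ to $+\infty$.

\subsection{Programs}\label{programs}
A \emph{program} has finitely many instructions, counters and real registers. Counters suffice for any effective computation \cite{Mi}. We encode a configuration as a point of $[0,1]^m$. One coordinate takes a different rational value for each instruction. Besides copying a coordinate, the program may do the following.
\begin{itemize}
\item Store a counter $n$ as $\zeta=2^{-n}$, halve it, double it when $\zeta\le1/2$, and branch on $\zeta=1$ or $\zeta\in[0,1/2]$.
\item Read the next bit of a binary sequence $\omega$ stored as $\zeta=\sum_{n\ge1}2\omega_n3^{-n}$. This is $\zeta\mapsto3\zeta$ on $[0,1/3]$ and $\zeta\mapsto3\zeta-2$ on $[2/3,1]$.
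\item Check that two registers are equal.
\item Check that $d\in\{0,1\}$ can be the next binary digit of $\zeta$. This is $\zeta\mapsto2\zeta-d$ on $[d/2,(d+1)/2]$.
\end{itemize}
The program stops if none of the cases of its current instruction applies.

One step is thus defined on a finite union $\Delta$ of disjoint compact rational polytopes, and it is affine on each. Using a rational triangulation of the cube in which these polytopes are subcomplexes, extend it to a continuous piecewise affine self-map $F_0$ of the cube. Reserve counters $n_1,\dots,n_{J-1}$ with prescribed value zero, and let $F_j$ add one to $n_j$. Then an input is accepted if and only if
\begin{equation}\label{prefix}
\forall n_{J-1}\ \exists n_{J-2}\cdots\forall n_2\ \exists n_1\quad\text{the program runs forever.}
\end{equation}

\subsection{Characterization of the Equilibrium Costs}

\begin{theorem}\label{main}
Fix $N\ge2$, $\alpha>0$ and $\theta_1,\dots,\theta_N>0$. A set $E\subset\R^N$ equals $\mathcal E(i_0)$ for some game satisfying (A1) and some state $i_0$ if and only if $E$ is nonempty, bounded and analytic. The numbers of states and actions needed depend only on $N$.
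\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{necessary} and Theorem \ref{exist}. Conversely, let $E$ be nonempty, bounded and analytic. Pick $e^0\in E$, and constants $r_k^0$ for which \eqref{cost} gives the cost vector $e^0$.

For $t_k\in[0,T_1]$, let $\Phi_k(t_k)$ be the cost given by \eqref{cost} when $r_k=L$ before $t_k$ and $r_k=-L$ after $t_k$. This function is continuous. As $L\to\infty$ we have $\Phi_k(0)\to-\infty$ and $\Phi_k(T_1)\to+\infty$. Fix $L$ so that $E\subset\prod_k\Phi_k([0,T_1])$.

The function $\chi(t)=e^{-2t}\beta(t)/2$ is strictly decreasing, with values in $(0,1)$. The set
\[
\mathcal A=\{(\chi(t_1),\dots,\chi(t_N)):(\Phi_1(t_1),\dots,\Phi_N(t_N))\in E\}
\]
is analytic. So is the set of $N$-tuples $d$ of binary sequences that are expansions of points of $\mathcal A$.

An analytic set is the projection of a closed subset of the product with Baire space \cite[Section 14]{Ke}. Baire space is homeomorphic to the space of binary sequences with infinitely many ones. Taking a closure, we obtain a closed set $D\subset(\{0,1\}^{N+1})^{\mathbb N}$ with the following property. A point $a$ lies in $\mathcal A$ if and only if $(d,\omega)\in D$ for some expansion $d$ of $a$ and some $\omega$ with infinitely many ones. Store in a real number $c$ the binary sequence that records which finite strings begin an element of $D$.

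Take $J=3$. The input has free coordinates $a,a'\in[0,1]^N$ and $\zeta\in[0,1]$, with $a'$ mirrored. The number $c$ is a prescribed coordinate. The program first checks that $a=a'$. Then, for $l=0,1,2,\dots$, it does the following.
\begin{itemize}
\item It reads $N+1$ bits $(d_l,\omega_l)$ from $\zeta$, and checks that the bits $d_l$ can be the next binary digits of $a_1,\dots,a_N$.
\item It looks up in a copy of $c$ whether the string read so far begins an element of $D$, and stops if it does not.
\item It stops if $l=n_1+n_2$ and $\omega_l=0$.
\end{itemize}
By \eqref{prefix}, the input is accepted exactly when $a=a'$ and $\zeta$ stores a pair $(d,\omega)\in D$ in which $d$ is an expansion of $a$ and $\omega$ has infinitely many ones. So the points $a$ that occur in accepted inputs are exactly those of $\mathcal A$.

Let $A_k$ and $A_k'$ be the states of the coordinates $a_k$ and $a_k'$. At $i_0$ take $n=N$ and, for $1\le k\le N$,
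\begin{align*}
\sigma_k^+&=w_1(t,A_k)-\rho\beta/2=\rho e^{2t}(a_k-\chi(t)),\\
\sigma_k^-&=w_1(t,A_k')+\rho\beta/2=-\rho e^{2t}(a_k'-\chi(t)).
\end{align*}
Let $r_k(b')=r_k^0$ if $b_0'=0$, and $r_k(b')=L(1-2b_k')$ if $b_0'=1$.

By Lemma \ref{output}, an equilibrium whose input is not accepted has cost $e^0\in E$. If the input is accepted, then $a_k=a_k'=\chi(t_k)$ with $(\Phi_k(t_k))_k\in E$. The same lemma gives $b_k=b_k'=\mathbf 1_{t>t_k}$ almost everywhere, so the cost vector is $(\Phi_k(t_k))_k$. Every accepted input occurs, by Theorem \ref{machine}. Hence $\mathcal E(i_0)=E$.

Lemma \ref{clock} removes the periods. The program does not depend on $E$, which gives the assertion about size.
\end{proof}

\begin{remark}
Thus the equilibrium costs of a finite two player game can form a set that is not Borel. They can also form an open disc, in which case every equilibrium is strictly worse for both players than some other equilibrium. By Lemma \ref{arat}, neither can happen under (A2).
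\end{remark}

\subsection{Games with a Unique Equilibrium Cost}

\begin{theorem}\label{truth}
Let $N=2$ and $\alpha=\theta_1=\theta_2=1$. There are vectors $e^-\in(-\infty,-1)^2$ and $e^+\in(1,\infty)^2$, and an algorithm with the following property. Given a sentence of first order arithmetic, it produces a game satisfying (A1), with rational data, and a state $i_0$. For this game $\mathcal E(i_0)=\{e^-\}$ if the sentence is true, and $\mathcal E(i_0)=\{e^+\}$ if it is false.
\end{theorem}

\begin{proof}
After adding dummy quantifiers, write the sentence as
\[
\forall n_{J-1}\,\exists n_{J-2}\cdots\exists n_1\,\forall l\ \ P(l,n_1,\dots,n_{J-1}),
\]
with $J$ odd and $P$ decidable. Use the program that searches for an $l$ at which $P$ fails and stops on finding one. There are no free coordinates. By \eqref{prefix}, the input is accepted if and only if the sentence is true.

At $i_0$ take $n=0$ and $r_1(b')=r_2(b')=L(1-2b_0')$. Choose the integer $L$, once and for all, so that the running costs $-L$ and $L$ in \eqref{cost} give vectors $e^-$ and $e^+$ as stated. Theorem \ref{machine} and Lemmas \ref{output} and \ref{clock} then give the claim about $\mathcal E(i_0)$.

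The number $\rho_0$ does not depend on the sentence. The triangulation and the max-min expressions can be computed from the program. The remaining constants only have to be small or large enough, with the explicit bounds given above. So they can be computed as rational numbers.
\end{proof}

\begin{remark}
Suppose a computable rational array $a(\Gamma,n_1,\dots,n_l)$, with $l$ fixed, had an iterated limit within distance $1$ of the equilibrium cost of player $1$ for every game $\Gamma$ of Theorem \ref{truth}. The negativity of this limit is an arithmetical property of $\Gamma$. It would define arithmetical truth, contrary to Tarski's theorem. Hence no computable discretization or regularization of the coupled HJB equations converges to the equilibrium cost in all the rational games where that cost is unique.
\end{remark}

\section{Conclusion}
For finite risk sensitive discounted games, a Markov equilibrium exists without the additive structure (A2). That structure makes the set of equilibrium costs compact and connected. Without it every nonempty bounded analytic set occurs, and a unique equilibrium cost can encode any sentence of arithmetic.

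Our existence proof uses the finiteness of both the state space and the action sets, and we claim no existence result for the full denumerable model of \cite{GKP}. The examples rely on exact relations among the data and concern exact equilibria. We do not know what happens for generic data, or which compact connected sets arise under (A2).

\begin{thebibliography}{99}
\bibitem{AM} E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, J. Comput. System Sci. 57 (1998), 389--398.
\bibitem{ADH} M. Aschenbrenner, L. van den Dries and J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries}, Ann. of Math. Stud. 195, Princeton University Press, 2017.
\bibitem{ADH2} M. Aschenbrenner, L. van den Dries and J. van der Hoeven, The theory of maximal Hardy fields, arXiv:2408.05232.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
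\bibitem{BG} A. Basu and M. K. Ghosh, Nonzero-sum risk-sensitive stochastic games on a countable state space, Math. Oper. Res. 43 (2018), 516--532.
\bibitem{Br} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995), 67--100.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{GGPP} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan, Nonzero-sum risk-sensitive continuous-time stochastic games with ergodic costs, arXiv:2106.00255.
\bibitem{GKP} M. K. Ghosh, K. Suresh Kumar and C. Pal, Nonzero-sum risk sensitive stochastic games for continuous time Markov chains, arXiv:1603.02454.
\bibitem{vdH} J. van der Hoeven, Transserial Hardy fields, Ast\'erisque 323 (2009), 453--487.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
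\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994), 113--128.
\bibitem{LSV} E. Lehrer, E. Solan and Y. Viossat, Equilibrium payoffs of finite games, J. Math. Econom. 47 (2011), 48--53.
\bibitem{L1} Y. Levy, Continuous-time stochastic games of fixed duration, Dyn. Games Appl. 3 (2013), 279--312.
\bibitem{L2} Y. J. Levy, An update on continuous-time stochastic games of fixed duration, Dyn. Games Appl. 11 (2021).
\bibitem{Mi} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{Ne} A. Neyman, Continuous-time stochastic games, Games Econom. Behav. 104 (2017), 92--130.
\bibitem{Ov} S. Ovchinnikov, Max-min representation of piecewise linear functions, Beitr\"age Algebra Geom. 43 (2002), 297--302.
\bibitem{UW} M. Ummels and D. Wojtczak, The complexity of Nash equilibria in stochastic multiplayer games, Log. Methods Comput. Sci. 7 (2011), no. 3.
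\bibitem{Vi} G. Vigeral, A characterization of sets of equilibrium payoffs of finite games with at least 3 players, preprint.
\bibitem{Wi} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996), 1051--1094.
\end{thebibliography}

\end{document}
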